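# How Small Must the Weights Be? Limits of Strictly Positive Scalarization in Multicriteria Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Pareto-optimal security strategy (POSS) of a zero-sum multicriteria matrix game solves a scalar game with strictly positive weights. We ask how large the ratio of the largest weight to the smallest must be. For $p\times q$ games with $n$ criteria and integer payoffs in $[-M,M]$, where $p,n,M\ge2$, the worst case is $n(\Theta(M\sqrt d))^d$ with $d=\min\{p-1,(n-1)q\}$. When a fixed game is repeated with observed moves, two criteria and three criteria behave very differently. With two, a ratio exponential in the number of stages suffices. In the discounted game, a ratio polynomial in $1/\epsilon$ then gives the security levels of all POSS to accuracy $\epsilon$. Both rates are attained. With three criteria, the ratio can be doubly exponential in the number of stages, which is the worst possible for rational data. Moreover, for each rational discount factor in $(0,1)$, there is a rational game with three criteria in which the ratio needed for accuracy $\epsilon$ has no computable bound.

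**Key Words.** Multicriteria games, Pareto-optimal security strategies, scalarization, proper efficiency, repeated games, lower bounds.

## 1. Introduction

Ghose and Prasad (Ref. 1) proposed judging a strategy in a game with vector payoffs by its worst outcome in each criterion separately. Ghose (Ref. 2) proved that the undominated strategies are exactly the solutions of a scalar game P1($\alpha$) with strictly positive weights $\alpha$, and that finitely many weight vectors suffice. Fernandez and Puerto (Ref. 3) and Voorneveld (Ref. 4) obtained related characterizations through vector linear programming and through an ordinary matrix game. These results show that zero weights can be avoided, but not by what margin. The margin matters: it bounds the tradeoffs between the criteria in the sense of Geoffrion (Ref. 5), and a weight below the working precision cannot be told from zero.

The closest quantitative results known to us concern scalar problems. Håstad (Ref. 6) and Alon and Vu (Ref. 7) showed that threshold gates with $d$ inputs can need weights as large as $d^{d/2}2^{-O(d)}$. Hansen, Ibsen-Jensen, Podolskii, and Tsigaridas (Ref. 8) derived bounds of this kind for the probabilities in optimal strategies of scalar games.

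Games with vector payoffs have been studied in repeated form since Blackwell (Ref. 9). In that form, P1($\alpha$) is a game with incomplete information on one side (Ref. 10), with $\alpha$ as the prior. Its value is piecewise linear in $\alpha$ for a finite horizon (Ref. 11), but need not be so under discounting (Ref. 12). Kamble, Loiseau, and Walrand (Ref. 13) gave a recursion for the discounted security levels. In the discounted case, the theorem of Arrow, Barankin, and Blackwell (Ref. 14) shows that strictly positive weights approximate all Pareto-optimal security levels, but it gives no rate.

In this paper, we determine the worst-case weight ratio for a single play. We then show that, for a fixed rational game and a rational discount factor, the worst growth under repetition is as follows.

| | Two criteria | Three criteria |
|---|---|---|
| $T$ stages, all POSS | $2^{\Theta(T)}$ | $2^{2^{\Theta(T)}}$ |
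| Discounted, accuracy $\epsilon$ | $\epsilon^{-\Theta(1)}$ | no computable bound |

Thus, the theorem of Ref. 2 has an effective counterpart for discounted games with two criteria, and has none with three.

Section 2 fixes the notation, and Section 3 treats a single play. Section 4 proves the upper bounds for two criteria. Section 5 constructs the games with three criteria. Section 6 gives an example attaining the bounds of Section 4, and Section 7 lists what remains open.

## 2. Definitions and Preliminary Remarks

Let $A$ be a $p\times q$ matrix with entries $a_{ij}\in R^n$. Its $k$th component is the scalar matrix $A(k)$, with columns $A_j(k)$. Player P1 minimizes and chooses $x$ in the simplex $\Gamma^1\subset R^p$. Player P2 maximizes and chooses columns. We write
$$xA_j=(xA_j(1),\dots,xA_j(n)).$$
Vector inequalities are componentwise. Distances are in the maximum norm unless stated otherwise.

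Fix $\beta\in(0,1]$. The game is played $T$ times, both players observe all past moves, and the payoff of stage $t$ is multiplied by $\beta^{t-1}$. We allow $T=\infty$ when $\beta<1$, with $\infty+1=\infty$. For a behavioral strategy $\sigma$ of P1, let $\bar J_k(\sigma)$ be the supremum, over the strategies of P2, of the expected total payoff in criterion $k$. Put
$$S_T=\{\bar J(\sigma):\sigma\text{ a strategy of P1}\}+R^n_+ .$$
The set $S_1$ is the set $S^E$ of Ref. 2.

A strategy is a POSS if $\bar J(\sigma)$ is a Pareto-minimal point of $S_T$. Every minimal point arises in this way. A strategy solves P1($\alpha$) if it minimizes $\alpha\cdot\bar J$. We say that $\alpha$ *supports* $v\in S_T$ if $v$ minimizes $\alpha\cdot w$ over $w\in S_T$.

**Definition 2.1.** The *spread* of $\alpha>0$ is $\max_k\alpha_k/\min_k\alpha_k$. For $\epsilon\ge0$, let $\kappa_T(\epsilon)$ be the infimum of the numbers $K$ with the following property: every minimal point of $S_T$ is within distance $\epsilon$ of a point supported by some $\alpha>0$ of spread at most $K$. We write $\kappa_T=\kappa_T(0)$.

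The next statement is due to Ref. 13 for $\beta<1$. We include the short argument.

**Theorem 2.1.** The sets $S_T$ are closed and convex, $S_0=R^n_+$, and $S_{T+1}=\Psi(S_T)$, where
$$\Psi(C)=\{v:\text{ for some }x\in\Gamma^1,\ v\in xA_j+\beta C\text{ for all }j\}.\tag{1}$$
For finite $T$, $S_T$ is a polyhedron. For $\beta<1$, $S_T\to S_\infty$ in the Hausdorff distance.

**Proof.** A strategy with first move $x$ and continuations $\sigma_{ij}$ has
$$\bar J_k=\max_j\sum_i x_i\,[a_{ij}(k)+\beta\bar J_k(\sigma_{ij})].$$
Hence $S_{T+1}=\Psi(S_T)$ whenever $S_T$ is convex. Since $\Psi$ maps polyhedra to polyhedra, the finite case follows by induction. For $\beta<1$, the stages after $T$ contribute $O(\beta^T)$ uniformly. This gives the convergence, and also the continuity of $\bar J$ on the compact space of strategies. So $S_\infty$ is closed, and it is convex as a limit of convex sets. □

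**Remark 2.1.** For finite $T$, the repeated game is a matrix game in normal form, so $\kappa_T<\infty$ by Ref. 2. By Ref. 14, the points supported by strictly positive weights are dense among the minimal points of $S_\infty$. These form a bounded set, so $\kappa_\infty(\epsilon)<\infty$ for every $\epsilon>0$.

## 3. Weights for a Single Play

**Theorem 3.1.** Let $p,n,M\ge2$ and $q\ge1$ be integers, and let $d=\min\{p-1,(n-1)q\}$. Over the $p\times q$ games with $n$ criteria and integer payoffs in $[-M,M]$,
$$n\,(M\sqrt d/32)^d\ \le\ \max\kappa_1\ \le\ n\,(3M\sqrt d)^d .$$

The lower bound uses the following linear system. Its ordering of Fourier coefficients is taken from Refs. 6 and 7.

**Theorem 3.2.** There is an integer $d\times(d+1)$ matrix $E$, with entries in $[-M,M]$, whose kernel is spanned by a vector $y=(y_0,\dots,y_d)>0$ with $y_0=1$ and $y_d\ge(M\sqrt d/16)^d$.

**Proof.** We first build a block of $b=2^e$ equations. They involve an input $y_*\ne0$ and $b$ new unknowns $y_u$, $u\in\{-1,1\}^e$. For $U\subseteq\{1,\dots,e\}$, put $z_U=\sum_u y_u\prod_{i\in U}u_i$. List the subsets as $U_1,\dots,U_b$ by increasing cardinality, and impose
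$$z_{U_1}=My_*,\qquad 2^{-|U_i|}\sum_{V\subseteq U_i}z_V=\pm(M-1)z_{U_{i-1}},\quad i=2,\dots,b .$$
The left side of the $i$th equation is the sum of those $y_u$ for which $u$ equals 1 on $U_i$. So all coefficients of the $y$ variables are integers in $[-M,M]$.

The equations determine the $z_{U_i}$ one after another, and hence the $y_u$. Choose each sign so that
$$|z_{U_i}|\ge2^{|U_i|}(M-1)|z_{U_{i-1}}| .$$
Since $\sum_i|U_i|=eb/2$, we get $|z_{U_b}|\ge(M/2)^b\,b^{b/2}|y_*|$. Each step at least doubles $|z|$, and the last step multiplies it by at least $b$. So the other $|z_{U_i}|$ sum to at most $|z_{U_b}|/2$. Fourier inversion now gives, for every $u$,
$$|y_u|\ge|z_{U_b}|/(2b)\ge(M\sqrt b/4)^b|y_*| .$$

Write $d$ as a sum of distinct powers of two, and take one block for each. The first input is $y_0=1$, and each later input is an unknown of the preceding block. Summing over the blocks,
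$$\sum b\log_2(d/b)\le d\sum_{i\ge0}(i+1)2^{-i}=4d .$$
So the unknowns of the last block have absolute value at least $(M\sqrt d/16)^d$. No unknown vanishes, and changing the signs of some columns makes $y>0$. □

**Proof of Theorem 3.1.** *Lower bound.* Let $E_0,\dots,E_d$ be the columns of $E$. The row space of $E$ is $y^\perp$, so $xE=(-y_d,0,\dots,0,1)$ for some $x\ne0$. After changing the signs of some rows, we may assume that $x\ge0$.

Distribute $E_1,\dots,E_d$ among $n'=\lceil d/q\rceil\le n-1$ criteria, repeating columns to give each criterion $q$ of them. In the other $n-n'$ criteria, let all columns equal $E_0$. Append $p-d\ge1$ zero rows.

A zero row has security vector $0$. This vector is minimal, because $x'E\le0$ and $Ey=0$ imply $x'E=0$. If $\alpha>0$ supports it, comparison with the strategy proportional to $x$ gives
$$0\le\max_k\alpha_k-(n-n')\,y_d\min_k\alpha_k .$$
Since $n-n'\ge n/(n'+1)\ge n2^{-d}$, the lower bound follows.

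*Upper bound.* Let $v$ be minimal, and fix $k$. On the polytope
$$\{x\in\Gamma^1:\ xA_j(i)\le v_i\text{ for all }j\text{ and all }i\ne k\},$$
the minimum of $\bar J_k$ is $v_k$. By the minimax theorem, the minimum of $xc$ is also $v_k$ for some convex combination $c$ of the columns of $A(k)$. The dual linear program is
$$\max\Big\{\mu-\sum\lambda_{ij}v_i:\ c+\sum\lambda_{ij}A_j(i)\ge\mu\mathbf 1,\ \lambda\ge0\Big\}.$$

Take an optimal vertex, and let $s$ of its $\lambda_{ij}$ be positive. Together with $\mu$, they solve a nonsingular integer system formed by $s+1$ of the $p$ constraints. Hence $s\le d$. Cramer's rule and Hadamard's inequality give
$$\sum\lambda_{ij}\le dM^d(d+1)^{(d+1)/2}\le(3M\sqrt d)^d .$$
The vector with $k$th component 1 and $i$th component $\sum_j\lambda_{ij}$, for $i\ne k$, supports $v$. The sum of these $n$ vectors also supports $v$, and its components lie between 1 and $n(3M\sqrt d)^d$. □

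## 4. Repeated Games with Two Criteria

For a repeated game, the determinant argument gives only a doubly exponential bound; see Theorem 5.1. With two criteria, a much smaller bound holds, and its rate depends only on the two scalar games.

Call a column of a scalar game *essential* if some optimal strategy of P2 uses it.

**Theorem 4.1.** Let $n=2$, with arbitrary real payoffs. Choose $\pi\in(0,1)$ such that, for $k=1,2$, each essential column of $A(k)$ has probability at least $\pi$ in some optimal strategy of P2 in $A(k)$. Then
$$\kappa_T=O(\pi^{-T}),\qquad T\to\infty .$$
If $\beta<1$, then also
$$\kappa_\infty(\epsilon)=O(\epsilon^{-\log\pi/\log\beta}),\qquad\epsilon\to0 .$$
The implied constants depend on $A$, $\beta$, and $\pi$.

Adding a constant to a criterion only translates $S_T$. So we may assume that both scalar games have value 0. Then $S_T$ lies in $R^2_+$ and meets both axes. For $s\ge0$, let
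$$F_T(s)=\min\{v_2:(s,v_2)\in S_T\},\qquad D_T(s)=F_T(0)-F_T(s).$$
The function $F_T$ is convex, continuous, nonnegative, and nonincreasing. By (1),
$$F_{T+1}(s)=\min_x\max_j\,[xA_j(2)+\beta F_T(s_j)],\qquad s_j=\frac{s-xA_j(1)}{\beta},\tag{2}$$
where $x$ ranges over the strategies for which all $s_j\ge0$. If $M$ bounds the absolute values of the payoffs, then $F_{T+1}(0)\le M+F_T(0)$. Theorem 4.1 will follow from one inequality.

**Theorem 4.2.** There is a constant $c$ such that, for all $T$ and all $s\ge0$,
$$D_{T+1}(s)\le c\,(1+F_T(0))\,s+\beta D_T\big(s/(\beta\pi)\big).\tag{3}$$

**Proof.** We use two classical facts about $A(1)$.

(i) P1 has an optimal strategy $x^*$ with $x^*A_j(1)\le-\delta$ for all inessential $j$, for some $\delta>0$ (Ref. 15).

(ii) There is a $c_0$ such that every $x\in\Gamma^1$ with $\max_jxA_j(1)\le s$ is within $\ell_1$-distance $c_0s$ of an optimal strategy (Ref. 16).

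Put $\lambda=(1+c_0M)s/\delta$. If $\lambda>1$, then (3) holds for large $c$, because $D_{T+1}(s)\le M+F_T(0)$. Suppose that $\lambda\le1$. Let $x$ attain the minimum in (2), and let $x'$ be the optimal strategy given by (ii). The strategy
$$x''=(1-\lambda)x'+\lambda x^*$$
is optimal in $A(1)$, so it is feasible in (2) at the argument 0. Also $\|x''-x\|_1\le c_0s+2\lambda=O(s)$. Write $s_j''=-x''A_j(1)/\beta$.

If $j$ is inessential, then
$$\beta s_j''\ge(1-\lambda)\,[\beta s_j-(1+c_0M)s]+\lambda\delta\ge(1-\lambda)\beta s_j .$$
By monotonicity and convexity, $F_T(s''_j)\le F_T(s_j)+\lambda F_T(0)$.

If $j$ is essential, take an optimal strategy $y$ of P2 with $y_j\ge\pi$. Then
$$\beta\pi s_j\le\beta\sum_iy_is_i=s-xA(1)y\le s .$$
Hence $F_T(s''_j)\le F_T(0)\le F_T(s_j)+D_T(s/(\beta\pi))$.

Inserting $x''$ and these estimates into (2) proves (3). □

**Proof of Theorem 4.1.** For finite $T$, let $L_T$ be the right derivative of $D_T$ at 0. By (3),
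$$L_{T+1}\le c(1+MT)+L_T/\pi ,$$
so $L_T=O(\pi^{-T})$. The normal of every bounded edge of $S_T$ satisfies $\alpha_1/\alpha_2\le L_T$. Exchanging the criteria bounds $\alpha_2/\alpha_1$ in the same way. The bounded edges cover the minimal points, unless there is only one minimal point, which is then supported by $(1,1)$. This proves the first claim.

Now let $T=\infty$. The function $Q(s)=D_\infty(s)/s$ is nonincreasing, and (3) gives $Q(\beta\pi s)\le c'+Q(s)/\pi$. With $r_m=(\beta\pi)^m$, it follows that
$$Q(r_m)=O(\pi^{-m}),\qquad D_\infty(r_m)=O(\beta^m).$$
So the graph of $F_\infty$ over $[0,r_m]$ is an arc of diameter $O(\beta^m)$.

Choose $K=O(\pi^{-m})$ larger than 1 and larger than $Q(r_m)$ for both orders of the criteria. Suppose that a nonzero $\alpha\ge0$ with $\alpha_1\ge K\alpha_2$ supports $(s,F_\infty(s))$. Comparison with $(0,F_\infty(0))$ gives $Ks\le D_\infty(s)$, so the point lies on the arc. In particular, the arc contains a point supported by $(K,1)$.

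Every minimal point is supported by some nonzero $\alpha\ge0$. Either $\alpha$ is strictly positive with spread at most $K$, or the point is within $O(\beta^m)$ of a point supported by $(K,1)$ or $(1,K)$. Thus $\kappa_\infty(C\beta^m)\le C\pi^{-m}$ for a constant $C$, which is the second claim. □

## 5. Repeated Games with Three Criteria

Throughout this section, $\beta$ is rational. Our aim is to prove the following two theorems.

**Theorem 5.1.** (i) Every rational game with $q\ge2$ columns, and any number of criteria, has $\log\kappa_T=O(q^T)$. The constant depends on the game and on $\beta$.

(ii) For each $q\ge7$, there is a rational game with three criteria and $q$ columns such that
$$\log_2\kappa_T(\epsilon)\ge(q-5)^{T-1}$$
for all finite $T\ge1$ and all $\epsilon\in[0,1)$.

**Theorem 5.2.** Let $\beta<1$. There is a rational game with three criteria for which no computable function $\varphi$ satisfies $\kappa_\infty(1/i)\le\varphi(i)$ for all positive integers $i$.

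We store convex functions as small perturbations of the edges of a polygon in the first two criteria, and let each stage update them. A tiny slope in a stored function is harmless there, since it is added to the slope of an edge. The third criterion isolates this slope and turns it into a weight. The general idea of placing prescribed dynamics inside a convex dynamic program goes back to Boldrin and Montrucchio (Ref. 17).

Let $I=[-1,1]$.

**Definition 5.1.** A *rule* $\mathcal R$ acts on $r$-tuples $g$ of continuous functions on $I$, called *registers*, by
$$(\mathcal Rg)_i(t)=\min_{z\in I^{l_i}}H_i[g](t,z),$$
$$H_i[g](t,z)=G_i\Big(t,z,\big(g_{\nu(j)}(u_j(t,z))\big)_{j\in K_i}\Big).$$
Here, the $K_i$ are disjoint finite sets of *calls*, $\nu(j)$ is the register read by call $j$, and $u_j:I^{1+l_i}\to I$ is affine. Each $G_i$ is a maximum of finitely many affine functions in which the calls have nonnegative coefficients. All data are rational, and $l_r=1$. The *size* of the rule is the largest sum of absolute values of the coefficients, constant term included, of one of these affine functions.

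If the registers are convex, then so are $H_i[g]$ and $(\mathcal Rg)_i$. If the call coefficients in every affine piece sum to less than 1, then $\mathcal R$ is a contraction in the supremum norm.

For a rule with $r$ registers, put
$$N=8r,\qquad c_i=4i,\qquad \ell_i(s)=(N-s)^2-(s-c_i)^2 .$$
The function $\ell_i$ is affine, with slope $-2(N-c_i)$. Define
$$g_i^0(t)=-\ell_i(c_i+t),\qquad g^{T+1}=\mathcal Rg^T .$$
Suppose that the size is at most $\beta/N^2$. Then $g^T$ converges to the unique fixed point $g^\infty$. The values and slopes of $g^0$ are at most $N^2$ in absolute value, and $|\partial u_j/\partial t|\le1$. By induction, for all $T\le\infty$,
$$|H_i[g^T]|\le1,\qquad H_i[g^T]\text{ is 1-Lipschitz in }t.\tag{4}$$

**Theorem 5.3.** Let $\mathcal R$ have $m$ calls and size at most $\beta/N^2$. There is a rational game with three criteria and $m+3$ columns with the following property. For every finite $T$, and for $T=\infty$ if $\beta<1$, the set $S_{T+1}$ consists of the $v\ge0$ for which some $(t^i,z^i)\in I^{1+l_i}$ satisfy
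$$v_2\ge\ell_i(v_1)+|v_1-c_i-t^i|+H_i[g^T](t^i,z^i),\quad i=1,\dots,r,\tag{5}$$
$$v_3\ge1-z^r.\tag{6}$$

**Proof.** Denote the set described by $C_{T+1}$, and put $C_0=R^3_+$.

*Step 1: Shape of $C_T$.* The right side of (5) is decreasing in $v_1$, with slopes between $-2N$ and $-1$. By (4), for all $t^i,z^i$, it is
$$\text{at most }(N-v_1)^2-4,\qquad\text{if }|v_1-c_i|\ge3,\tag{7}$$
$$\text{at least }(N-v_1)^2-2>0,\qquad\text{if }|v_1-c_i|\le1.\tag{8}$$
In particular, it is at most $N^2$ for $v_1\ge0$ and negative for $v_1\ge N$.

Thus $C_T$ is closed upward, and a point remains in $C_T$ when its coordinates are truncated at $N^2$. Also, $C_T$ contains the points $o^k$, $k=1,2,3$, where $o^k$ has $k$th coordinate 0 and the other two equal to $N^2$.

The projection of $C_T$ on the first two coordinates is the epigraph of a $2N$-Lipschitz function $F_T:[0,\infty)\to[0,N^2]$, and $(s,F_T(s),N^2)\in C_T$. Moreover,
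$$F_T(c_i+t)=\ell_i(c_i+t)+g_i^T(t),\qquad t\in I.\tag{9}$$
For $T=0$, this is the definition of $g^0$. For $T\ge1$, (7) and (8) show that only the $i$th inequality in (5) matters. By (4), the best choice there is $t^i=t$.

*Step 2: The game.* Consider variables $v\in[0,N^2]^3$, $(t^i,z^i)\in I^{1+l_i}$, and $y_j\in[0,N^2]$ for each call $j$. For $j\in K_i$, put $s_j=c_{\nu(j)}+u_j(t^i,z^i)$. Impose (5) and (6), with the value of call $j$ replaced by $y_j-\ell_{\nu(j)}(s_j)$. This defines a rational polytope $\Pi$ which does not depend on $T$.

The rows of the game are the vertices of $\Pi$. The payoffs in the $m+3$ columns are
$$v-\beta(s_j,y_j,N^2)\ \text{ for each call }j,\qquad v-\beta o^k\ \text{ for }k=1,2,3 .$$
These are affine on $\Pi$, so a mixed strategy amounts to a point of $\Pi$. We show that $\Psi(C_T)=C_{T+1}$.

*Step 3: $C_{T+1}\subseteq\Psi(C_T)$.* Let $v\in C_{T+1}$. Since $\Psi(C_T)$ is closed upward, we may assume that $v\le N^2\mathbf 1$. Take $y_j=F_T(s_j)$. By (9), this gives a point of $\Pi$. All the points $(s_j,y_j,N^2)$ and $o^k$ lie in $C_T$, so $v\in\Psi(C_T)$.

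*Step 4: $\Psi(C_T)\subseteq C_{T+1}$.* Suppose that a point of $\Pi$ witnesses $v'\in\Psi(C_T)$, and write $v'=v+\beta\xi$. The last three columns give $o^k+\xi\in C_T\subseteq R^3_+$, whence $\xi\ge0$. The column of call $j$ gives
$$y_j+\xi_2\ge F_T(s_j+\xi_1)\ge F_T(s_j)-2N\xi_1 .$$
By (9), the true value of the call exceeds its substitute by at most $\xi_2+2N\xi_1$. Restoring the true values therefore raises $G_i$ by at most
$$\beta N^{-2}(\xi_2+2N\xi_1)\le\beta(\xi_1+\xi_2).$$
Replacing $v$ by $v'$ raises the left side of (5) by $\beta\xi_2$ and lowers the right side by at least $\beta\xi_1$. So $v'$ satisfies (5), and it satisfies (6) because $\xi_3\ge0$.

Theorem 2.1 now gives $S_T=C_T$ for finite $T$. Since $g^T\to g^\infty$ uniformly, $C_T$ converges to the closed set $C_\infty$. This settles the case $T=\infty$. □

**Theorem 5.4.** In Theorem 5.3, suppose that $h=H_r[g^T]$ is affine on an axis-parallel square of half-width $\varrho$ in $I^2$, with $\partial h/\partial z=e>0$ there. Then $\kappa_{T+1}(\epsilon)\ge1/e$ for $0\le\epsilon<\varrho$.

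**Proof.** Write $h=h_0+at+ez$ on the square. By (4), $|a|\le1$. By convexity, $h\ge h_0+at+ez$ on all of $I^2$. So (5) and (6) imply
$$v_2\ge\ell_r(v_1)+h_0+a(v_1-c_r)+e(1-v_3),\qquad v\in S_{T+1}.$$
For $(t,z)$ in the square, the point
$$\big(c_r+t,\ \ell_r(c_r+t)+h(t,z),\ 1-z\big)$$
lies in $S_{T+1}$, by (7) and (8), and gives equality. These points form a two-dimensional patch supported by $\alpha=(N-a,1,e)>0$, so they are minimal.

Any minimal point at distance less than $\varrho$ from the center of the patch lies in its relative interior. Only multiples of $\alpha$ support such a point, and their spread is at least $1/e$. □

**Proof of Theorem 5.1.** (i) We use Isermann's duality argument (Ref. 18). Unrolling (1) describes $S_T$ as the set of vectors $w_\emptyset$ in the system
$$w_h\ge x_hA_j+\beta w_{hj},\qquad x_h\in\Gamma^1 .$$
Here, $h$ runs over the column sequences of length less than $T$, and $w_h=0$ for sequences of length $T$.

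Given a minimal point $v$, minimize $\mathbf 1\cdot w_\emptyset$ subject to this system and $w_\emptyset\le v$. The optimal value is $\mathbf 1\cdot v$. If $\lambda\ge0$ is an optimal multiplier of the last constraint, then $\mathbf 1+\lambda$ supports $v$. After clearing denominators, the constraint matrix has $O(q^T)$ columns and integer rows of bounded Euclidean norm. By Cramer's rule and Hadamard's inequality, a basic dual solution has entries at most $2^{O(q^T)}$.

(ii) Let $k=q-5$ and $r=2$. Write $f=g_1/48$ and $z_0=t$. Define
$$H_1=\omega\Big[f(z_{k-1})+\sum_{i=1}^{k-1}\max\{f(z_{i-1})-z_i,\ f(0)\}\Big],\qquad H_2=\omega f(z).$$
The rational number $\omega\in(0,1]$ is taken so small that the size is at most $\beta/N^2$. There are $k+2$ calls, so the game has $q$ columns.

Suppose that $f(t)=a+et$ with $0<e\le1$. The bracket then equals
$$ka+ez_{k-1}+\sum_{i=1}^{k-1}\max\{ez_{i-1}-z_i,0\}.$$
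The $i$th maximum is at least $e^{k-i}(ez_{i-1}-z_i)$. So the bracket is at least $ka+e^kt$, with equality at $z_i=e^it$.

Initially, $g_1^0(t)=24t-144$. Hence $g_1^T/48$ is affine for all $T$, and its slope satisfies
$$e_0=1/2,\qquad e_{T+1}=\omega e_T^k/48 .$$
Thus $0<e_T\le2^{-k^T}$. The function $H_2[g^{T-1}]$ is affine on $I^2$, with $z$-slope $\omega e_{T-1}$. Theorem 5.4, with $\varrho=1$, completes the proof. □

**Proof of Theorem 5.2.** *Step 1: An arithmetic process.* Given a finite list of positive fractions, replace a positive integer $m$ by its product with the first fraction that yields an integer, and stop if there is none. By Conway (Ref. 19), there is a list for which it is undecidable whether the run from a given $m$ stops.

Let $l$ be the product of the reduced denominators. The fraction applied to $m$ depends only on $m$ modulo $l$. Multiplying all the fractions by one integer prime to $l$ does not change the length of any run. So we may assume that all of them are at least 2.

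We thus have a set $\Lambda$ of residues modulo $l$ and multipliers $a_\rho\ge2$, $\rho\in\Lambda$. If $m\equiv\rho\in\Lambda$, its successor is $m^+=a_\rho m$. Otherwise, $m$ is terminal.

Let $1/\theta$ be the $l$th power of a large integer, so that all powers of $\theta$ below are rational. We require $\theta\le1/16$ and $8l\theta\le1$, and one more condition in Step 4. As in other simulations by one-dimensional maps (Ref. 20), the integer $m$ is stored in an exponent. It is represented by the interval $t_mX$, where
$$t_m=\theta^{m-1},\qquad X=[3/4,1].$$
Note that $t_{m^+}=\theta^{a_\rho-1}t_m^{a_\rho}$.

*Step 2: Auxiliary registers.* Let $b(t)=2t-1$ and $\iota(t)=t$. We use a register $B$ and registers $U_{\rho,a,\psi}$. Here $\rho$ is any residue, $a$ is 2 or one of the numbers $a_{\rho'},2a_{\rho'}$ with $\rho'\in\Lambda$, and $\psi\in\{\iota,-\iota,-b\}$. With $[\,\cdot\equiv\cdot\,]$ denoting an indicator, their rules are
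$$B(t)\leftarrow\max\Big\{b(t),\ \min_{z\in I}\big(\theta^2B(z)+3\theta|t-\theta z|\big)\Big\},$$
$$U_{\rho,a,\psi}(t)\leftarrow\max\Big\{b(t)+\tfrac14[1\equiv\rho]\psi(t),\ \min_{z\in I}\big(\theta^aU_{\rho-1,a,\psi}(z)+(\theta^2-\theta^a)B(z)+3\theta|t-\theta z|\big)\Big\}.$$
The minimum can be moved outside the maximum, so these have the form of Definition 5.1. They preserve the property of being 3-Lipschitz and bounded by 2 in absolute value. Their fixed point therefore has this property.

We claim that, at the fixed point, for all $m\ge1$ and $\eta\in X$,
$$B(t_m\eta)=t_m^2b(\eta),\qquad U_{\rho,a,\psi}(t_m\eta)=B(t_m\eta)+\tfrac14[m\equiv\rho]\,t_m^a\psi(\eta).\tag{10}$$
The second entry of each maximum lies in $(-1/4,1/4)$. On $X$, the first entry is at least $1/4$, which gives (10) for $m=1$. On $[0,\theta]$, the first entry is below $-1/2$, and the Lipschitz bound shows that the minimum is attained at $z=t/\theta$. Substituting $t=t_{m+1}\eta$ carries (10) from $m$ to $m+1$.

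*Step 3: Following the run.* Put
$$P^\pm=2\sum_{\rho\in\Lambda}\theta^{a_\rho-1}U_{\rho,a_\rho,\pm\iota},\qquad W=4\sum_{\rho\in\Lambda}\theta^{2a_\rho-1}U_{\rho,2a_\rho,-b}+4\theta\sum_{\rho\notin\Lambda}U_{\rho,2,\iota}.$$
Let $c\le8l\theta\le1$ be the sum of the coefficients in $P^++P^-+W$. By (10), the values at $t_m\eta$ are as follows.

| | $P^+-P^-$ | $P^++P^-+W-cB$ |
|---|---|---|
| $m$ not terminal | $t_{m^+}\eta$ | $-\theta B(t_{m^+}\eta)$ |
| $m$ terminal | $0$ | $\theta t_m^2\eta$ |

Add a register $f$ with the rule
$$f(t)\leftarrow\theta\min_{z\in I}\big((1-c)B(t)+W(t)+f(z)+\max\{2P^+(t)-z,\ 2P^-(t)+z\}\big).$$
At the fixed point, $f$ is $3\theta$-Lipschitz. The inner maximum equals $P^++P^-+|P^+-P^--z|$. So, for $t=t_m\eta$, the minimum is attained at $z=P^+-P^-$. For $\Delta=f-\theta B$, the table gives
$$\Delta(t_m\eta)=\begin{cases}\theta\,\Delta(t_{m^+}\eta),&m\text{ not terminal},\\ \theta^2t_m^2\eta+\theta f(0),&m\text{ terminal}.\end{cases}$$
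Suppose that the run from $m$ stops at $m^*\ge m$ after $\tau$ steps. Then $\Delta$ is affine on $t_mX$, with slope
$$\theta^{\tau+2}t_{m^*}^2/t_m\in(0,2^{-\tau}].\tag{11}$$

*Step 4: The weights.* The last register is given by
$$H_r(t,z)=\theta\big[f((t+z)/2)+\theta B((t-z)/2)\big].$$
In every affine piece of the whole rule, the call coefficients sum to at most $2\theta$. The number $r$ does not depend on $\theta$, so we may require $4\theta\le\beta/N^2$.

Replace $\mathcal R$ by $g\mapsto\omega\mathcal R(g/\omega)$, with $\omega\in(0,1]$ rational. This keeps the call coefficients. It multiplies the other coefficients, the fixed point, and $H_r[g^\infty]$ by $\omega$. For small $\omega$, the size is at most $\beta/N^2$, and Theorem 5.3 supplies a game. This game does not depend on $m$.

Suppose that the run from $m\ge2$ stops after $\tau$ steps. On the square with center $(7t_m/4,0)$ and half-width $t_m/8$, both numbers $(t\pm z)/2$ lie in $t_mX$. By (10) and (11), $H_r[g^\infty]$ is affine there, and its $z$-slope is $\omega\theta/2$ times the number in (11). Since $\theta^m<t_m/8$, Theorem 5.4 gives
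$$\kappa_\infty(\theta^m)\ge2^\tau .$$
A computable bound on $\kappa_\infty(1/i)$ would thus give a computable bound, in terms of $m$, on the length of every run that stops. This would decide whether a run stops, which is impossible. □

## 6. Example

The following game attains both rates in Theorem 4.1 for every $\pi\in(0,1/2]$. It is of the kind solved for finite horizons by Heuer (Ref. 21), in which one strategy of P2 equalizes both scalar games. Let
$$A=\begin{bmatrix}(1-\pi,\ 2-2\pi)&(-\pi,\ -2\pi)\\ (\pi-1,\ 0)&(\pi,\ 0)\end{bmatrix}.$$
Both scalar games have value 0, and $(\pi,1-\pi)$ is optimal for P2 in each. So Theorem 4.1 applies with this $\pi$. We use the notation of Section 4.

For $x=((1-t)/2,(1+t)/2)$, the two terms in (2) are
$$(1-t)(1-\pi)+\beta F_T\Big(\frac{s+t(1-\pi)}\beta\Big),\qquad -(1-t)\pi+\beta F_T\Big(\frac{s-t\pi}\beta\Big).$$
For small $s$, the feasible range is $-s/(1-\pi)\le t\le s/\pi$, and the first term is the larger one by continuity. It decreases in $t$, so $t=s/\pi$ is optimal. With $Z_T(s)=D_T(s)+s$, we obtain
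$$Z_{T+1}(s)=\beta Z_T\big(s/(\beta\pi)\big)\qquad\text{for all sufficiently small }s.\tag{12}$$
Since $Z_0(s)=s$, we have $L_T=\pi^{-T}-1$. Hence $\kappa_T\ge\pi^{-T}-1$.

For $T=\infty$, iterating (12) gives an $s_0>0$ such that
$$Z_\infty(s)=\beta^mZ_\infty\big(s/(\beta\pi)^m\big),\qquad 0\le s\le(\beta\pi)^ms_0 .$$
A minimal point $(s,F_\infty(s))$ at distance less than $\beta^mZ_\infty(s_0)/2$ from $(0,F_\infty(0))$ therefore has $s<(\beta\pi)^ms_0$. All slopes of $Z_\infty$ are at least 1, so the right derivative of $D_\infty$ at such an $s$ is at least $\pi^{-m}-1$. Every strictly positive weight supporting the point has at least this spread. Consequently,
$$\kappa_T=\Theta(\pi^{-T}),\qquad \kappa_\infty(\epsilon)=\Theta(\epsilon^{-\log\pi/\log\beta}).$$

The strategy which plays $(1/2,1/2)$ at every stage has security vector $(0,F_\infty(0))$. It is thus a POSS of the discounted game which solves P1($\alpha$) for no $\alpha>0$. So the tolerance $\epsilon$ cannot be dropped, even for $2\times2$ games.

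## 7. Conclusions

The strict positivity in the characterization of Ref. 2 has been quantified. For a single play with integer payoffs, the worst-case spread was determined up to a factor $2^{O(d)}$. Under repetition, two criteria admit exponential and polynomial bounds, with rates read off from the optimal strategies of P2 in the scalar games. Three criteria admit nothing better than a doubly exponential bound for finite horizons, and no computable bound under discounting.

Two questions remain. In Theorem 5.1, the worst-case base of the growth of $\log\kappa_T$ is located only between $q-5$ and $q$. Also, no attempt was made to keep the games of Section 5 small, and we do not know the least numbers of rows and columns for which their behavior occurs.

## References

1. GHOSE, D., and PRASAD, U. R., *Solution Concepts in Two-Person Multicriteria Games*, Journal of Optimization Theory and Applications, Vol. 63, pp. 167–189, 1989.
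2. GHOSE, D., *A Necessary and Sufficient Condition for Pareto-Optimal Security Strategies in Multicriteria Matrix Games*, Journal of Optimization Theory and Applications, Vol. 68, pp. 463–481, 1991.
3. FERNANDEZ, F. R., and PUERTO, J., *Vector Linear Programming in Zero-Sum Multicriteria Matrix Games*, Journal of Optimization Theory and Applications, Vol. 89, pp. 115–127, 1996.
4. VOORNEVELD, M., *Pareto-Optimal Security Strategies as Minimax Strategies of a Standard Matrix Game*, Journal of Optimization Theory and Applications, Vol. 102, pp. 203–210, 1999.
5. GEOFFRION, A. M., *Proper Efficiency and the Theory of Vector Maximization*, Journal of Mathematical Analysis and Applications, Vol. 22, pp. 618–630, 1968.
6. HÅSTAD, J., *On the Size of Weights for Threshold Gates*, SIAM Journal on Discrete Mathematics, Vol. 7, pp. 484–492, 1994.
7. ALON, N., and VU, V. H., *Anti-Hadamard Matrices, Coin Weighing, Threshold Gates, and Indecomposable Hypergraphs*, Journal of Combinatorial Theory, Series A, Vol. 79, pp. 133–160, 1997.
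8. HANSEN, K. A., IBSEN-JENSEN, R., PODOLSKII, V. V., and TSIGARIDAS, E., *Patience of Matrix Games*, arXiv:1206.1751, 2012.
9. BLACKWELL, D., *An Analog of the Minimax Theorem for Vector Payoffs*, Pacific Journal of Mathematics, Vol. 6, pp. 1–8, 1956.
10. AUMANN, R. J., and MASCHLER, M., *Repeated Games with Incomplete Information*, MIT Press, Cambridge, Massachusetts, 1995.
11. PONSSARD, J. P., and SORIN, S., *The LP Formulation of Finite Zero-Sum Games with Incomplete Information*, International Journal of Game Theory, Vol. 9, pp. 99–105, 1980.
12. MAYBERRY, J. P., *Discounted Repeated Games with Incomplete Information*, Report ST-116, US Arms Control and Disarmament Agency, 1967.
13. KAMBLE, V., LOISEAU, P., and WALRAND, J., *An Approximate Dynamic Programming Approach to Repeated Games with Vector Losses*, arXiv:1603.04981, 2016.
14. ARROW, K. J., BARANKIN, E. W., and BLACKWELL, D., *Admissible Points of Convex Sets*, Contributions to the Theory of Games, II, Princeton University Press, Princeton, New Jersey, 1953.
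15. BOHNENBLUST, H. F., KARLIN, S., and SHAPLEY, L. S., *Solutions of Discrete, Two-Person Games*, Contributions to the Theory of Games, I, Princeton University Press, Princeton, New Jersey, 1950.
16. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
17. BOLDRIN, M., and MONTRUCCHIO, L., *On the Indeterminacy of Capital Accumulation Paths*, Journal of Economic Theory, Vol. 40, pp. 26–39, 1986.
18. ISERMANN, H., *Proper Efficiency and the Linear Vector Maximum Problem*, Operations Research, Vol. 22, pp. 189–191, 1974.
19. CONWAY, J. H., *FRACTRAN: A Simple Universal Programming Language for Arithmetic*, Open Problems in Communication and Computation, Springer, New York, New York, pp. 4–26, 1987.
20. KURGANSKYY, O., POTAPOV, I., and SANCHO-CAPARRINI, F., *Reachability Problems in Low-Dimensional Iterative Maps*, International Journal of Foundations of Computer Science, Vol. 19, pp. 935–951, 2008.
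21. HEUER, M., *Optimal Strategies for the Uninformed Player*, International Journal of Game Theory, Vol. 20, pp. 33–51, 1991.
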